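\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algorithmic,float}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{exm}{Example}
\newtheorem{ass}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{Optimal Sample Complexity of Nonconvex Minimax Problems with Heterogeneous Decision-Dependent Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
We consider stochastic minimax problems with decision-dependent distributions (SMDD) in which each individual reacts to the decision through its own unknown affine or uniformly analytic map and is observed only once. The loss is known and has a Lipschitz gradient, the noise has bounded second moments, and the individual sensitivities are sub-Gaussian. We give a multilevel gradient descent ascent algorithm (MLGDA) that never estimates the distribution map. For nonconvex-strongly concave and nonconvex-P{\L} objectives with condition number $\kappa\le\epsilon^{-2}$, it finds an $\epsilon$-stationary point with $\tO(\kappa^{3/2}\epsilon^{-3})$ samples in expectation. For nonconvex-concave objectives with a bounded dual set, it uses $\tO(\epsilon^{-6})$ samples. These bounds omit factors polynomial in the dimension and the dual diameter. We prove lower bounds for all randomized algorithms that match them up to logarithmic factors. The lower bounds hold already for scalar data and affine responses, in dimension $\cO(\log^2(1/\epsilon))$.

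\section{Introduction}\label{sec:intro}
Prices, credit scores and forecasts change the behavior of the people who generate the data \cite{perdomo}. When two opposing decisions are involved, this feedback leads to the stochastic minimax problem with decision-dependent distributions (SMDD) \cite{wood}
\begin{equation}\label{eq:smdd}
\min_{x\in\R^n}\max_{y\in\cY}\ \cL(x,y):=\underset{z\sim\cD(x,y)}{\E}\,[\,l(x,y,z)\,].
\end{equation}
Here $\cY\subset\R^m$ is closed and convex, $z\in\R^d$, the loss $l$ is known and the distribution map $\cD$ is unknown. One \emph{sample} consists of deploying a decision $w=(x,y)\in\R^{n+m}$ and observing an independent draw from $\cD(w)$.

The complexity bounds of Gao and Liu \cite{gao} for nonconvex SMDD concern the model $z=Ax+By+\xi$ with fixed matrices, in which a decision shifts everybody by the same amount. We study \emph{heterogeneous} responses
\begin{equation}\label{eq:model}
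z=\psi(w,\xi),\qquad \xi\sim\mathbb P .
\end{equation}
Neither $\psi$ nor $\mathbb P$ is known, and every sample comes from a new individual with a hidden type $\xi$. Two basic cases follow.

\begin{exm}[\textbf{Strategic classification with individual costs}]\label{ex:1}
{\em A bank announces a linear score $x$. An applicant with true features $z_0$ pays $\frac12(z-z_0)^\top C(z-z_0)$ to report $z$, where $C\succ0$, and therefore reports $z=z_0+C^{-1}x$. If $C$ varies among applicants, the response is affine with the random coefficients $\xi=(z_0,C^{-1})$.}
\end{exm}

\begin{exm}[\textbf{Forecasts that change dispersion}]\label{ex:2}
{\em Competing forecasts $w=(x,y)$ may affect the spread of an outcome as well as its mean. The location-scale family $z=(S_0+S(w))\xi+m_0+Aw$ of \cite{miller}, with $S(\cdot)$ linear, describes this effect. The model of \cite{gao} is the case $S(\cdot)=0$.}
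\end{exm}

Wood and Dall'Anese \cite{wood} introduce SMDD and treat strongly convex-strongly concave problems. Narang et al.\ \cite{narang} learn a linear distribution map while solving a strongly monotone game. Gao and Liu \cite{gao} seek stationary points of the nonconvex primal function
\[
\Phi(x):=\max_{y\in\cY}\cL(x,y).
\]
They insert a least squares estimate of the map into the gradient. Their complexities are $\cO(\epsilon^{-(4+\delta)})$ for any $\delta>0$, $\cO(\kappa^4\epsilon^{-4})$ and $\cO(\epsilon^{-8})$ in the strongly concave, Polyak-{\L}ojasiewicz (P{\L}) and concave settings, respectively. Gao, Liu and Luo \cite{gaotr} prove almost sure convergence of a trust region method for the additive model $z=\psi(x)+\xi$.

Regression does not suffice under \eqref{eq:model}. If $z=\xi x$ with a random sign $\xi$ and $l=\cos z$, then $\cL=\cos x$. The regression function is zero, and so is the gradient computed from it. Recovering the law of the coefficients is a nonparametric inverse problem \cite{beran}. Zeroth-order methods need no model, but the known bound for smooth minimization is then $\cO(\epsilon^{-6})$ \cite{hikima}.

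We determine the sample complexity for all three classes of \cite{gao}. The results below are under Assumptions \ref{ass:gap}--\ref{ass:resp}: a bounded initial gap, Lipschitz gradients, bounded second moments of the noise, and uniformly analytic responses with sub-Gaussian sensitivity. Write $\nu=n+m+d$.
\begin{itemize}
\item We estimate gradients and gradient differences of $\cL$ with bias $\delta$ from $\cO(\log(\nu/\delta))$ samples, with variance polynomial in $\nu$ and $\log(1/\delta)$ (Theorem \ref{thm:oracle}). This holds although $\cL$ need not be twice differentiable and no individual is seen twice.

\item We propose MLGDA, which uses these estimators. Its expected number of samples is $\tO(\nu^5\kappa^{3/2}\epsilon^{-3})$ in the strongly concave and P{\L} settings with $\epsilon\le\kappa^{-1/2}$ (Theorem \ref{thm:sc}). In the concave setting with dual diameter $D$, where stationarity is measured by the Moreau envelope, it is $\tO(\nu^5D^3\epsilon^{-6})$ (Theorem \ref{thm:c}).

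\item We prove that every randomized algorithm needs $\tilde\Omega(\min\{\kappa^{3/2}\epsilon^{-3},\epsilon^{-6}\})$ samples, even with unlimited computation and unrestricted deployments (Theorem \ref{thm:lower}). The hard instances have scalar data and affine responses, and $\nu,D=\cO(\log^2(1/\epsilon))$. Hence no bound that is polynomial in $\nu$ and $D$ can improve our dependence on $\kappa$ and $\epsilon$ by more than logarithmic factors.
\end{itemize}
For a fixed distribution on a bounded domain, samples can be reused, and uniform convergence gives the rates $\epsilon^{-2}$ and $\epsilon^{-4}$ in the strongly concave and concave settings \cite{zhanggen}. Heterogeneous affine responses thus raise the exponents from $2$ to $3$ and from $4$ to $6$. Nonlinear analytic responses raise them no further.

Section \ref{sec:prelim} states the algorithms and assumptions. Section \ref{sec:upper} analyzes MLGDA, and Section \ref{sec:lower} proves the lower bound. The lemmas are proved in the Appendix.

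\medskip
\noindent\textbf{Notation.} We put $p=n+m$, so that $\nu=p+d$. Norms are Euclidean or operator norms, and $\Var(X)=\E\|X-\E X\|^2$. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. The normal cone of $\cY$ at $y$ is $N_\cY(y)$. The Moreau envelope is $\Phi_\lambda(c)=\min_x\{\Phi(x)+\|x-c\|^2/(2\lambda)\}$. From now on, $C$ and $\cO(\cdot)$ stand for constants that depend only on the parameters $\ell,\sigma,L_0,\Delta$ of Section \ref{sec:prelim}. A tilde also hides powers of logarithms.

\medskip
We close the section with related methods and the ideas that we borrow. For decision-dependent minimization, Hikima and Takeda \cite{hikima} obtain $\cO(n^2\epsilon^{-6})$ samples, and $\cO(n^2\epsilon^{-5})$ under a Lipschitz Hessian. Hamaguchi et al.\ \cite{hamaguchi} obtain $\cO(n^2\epsilon^{-5})$ for known parametric families, and Du et al.\ \cite{du} give a model-free trust region method. Cyffers et al.\ \cite{cyffers} use push-forward models like \eqref{eq:model} and differentiate through the response map. Our estimator combines multilevel Monte Carlo \cite{giles} with the Legendre kernels of \cite{polyak,bach}. Those kernels require a highly smooth objective. We create this smoothness by decomposing the loss.

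For problems with a first-order oracle, the smoothed descent ascent iteration and its potential function come from \cite{zhangsm,yang}. Recursive variance reduction comes from \cite{spider}, and its version with Hessian-vector products from \cite{arjhvp}. Khan and Xu \cite{khan} combine smoothing with variance reduction. The oracle complexities $\kappa^{3/2}\epsilon^{-3}$ and $\epsilon^{-6}$ are attained in \cite{spde} and \cite{sapd}, and oracle lower bounds appear in \cite{zhanglb,wulb,song}. They count gradient calls and do not bound the number of samples in \eqref{eq:smdd}. Our lower bound uses a weighted form of the quadratic lifting in \cite{zhanglb} and a progress argument in the style of \cite{arjlb}. It also draws on tree pebbling \cite{paterson} and on the use of multilinear potentials in hardness proofs \cite{babichenko}.

\section{Preliminaries and Algorithms}\label{sec:prelim}
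The estimator splits the loss into levels by Gaussian smoothing. Fix integers $J\ge0$ and $k\ge2$. With $L_0$ from Assumption \ref{ass:resp}, put
\[
s_j=2^{-j},\qquad h_j=\frac{s_j}{4L_0},\qquad K_r(\tau)=\sum_{i=0}^k(2i+1)P_i^{(r)}(0)P_i(\tau)\quad(r=1,2),
\]
where $P_i$ are the Legendre polynomials. Recall that $|P_i|\le1$ on $[-1,1]$ and $|P_i^{(r)}(0)|\le i^r$. For $\tau$ uniform on $[-1,1]$ and every polynomial $\phi$ of degree at most $k$, it follows that
\begin{equation}\label{eq:kernel}
\E[K_r(\tau)\phi(\tau)]=\phi^{(r)}(0),\qquad |K_r(\tau)|\le(k+1)^4 .
\end{equation}

\begin{algorithm}[H]
\caption{Multilevel estimator at a decision $w$}\label{alg:est}
\begin{algorithmic}[1]
\STATE Independently draw $u$ uniformly from the unit sphere of $\R^p$, $\tau$ uniformly from $[-1,1]$, and $\gamma\sim\mathcal N(0,I_\nu)$. Put $w_j=w+h_j\tau u$ for $0\le j\le J$.
\STATE \textbf{Sample:} draw $\bar z\sim\cD(w)$ and $z_j\sim\cD(w_j)$, and put $\zeta_j=(w_j,z_j)$.
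\STATE \textbf{Split the loss:} with $\bar l_s(\zeta)=\frac12[l(\zeta+s\gamma)+l(\zeta-s\gamma)]$, compute
\[
Y_0=\bar l_{s_0}(\zeta_0)-l(w,\bar z)-\langle\nabla_wl(w,\bar z),w_0-w\rangle,\qquad
Y_j=\bar l_{s_j}(\zeta_j)-\bar l_{s_{j-1}}(\zeta_j)\quad(j\ge1).
\]
\STATE \textbf{Return}
\[
G(w)=\nabla_wl(w,\bar z)+pK_1(\tau)\sum_{j=0}^J\frac{Y_j}{h_j}\,u,\qquad
H(w)=\frac p2K_2(\tau)\sum_{j=0}^J\frac{Y_j}{h_j^2}\big((p+2)uu^\top-I\big).
\]
\end{algorithmic}
\end{algorithm}

Level $j$ has size of order $s_j^2$ and is probed at a distance of order $s_j$. Dividing by $h_j$ or $h_j^2$ therefore does not inflate its noise. To estimate a gradient difference, we draw $\vartheta$ uniformly from $[0,1]$ and set
\[
G(w,w')=\begin{cases}H\big(w+\vartheta(w'-w)\big)(w'-w),&\|w'-w\|\le1,\\ G(w')-G(w),&\|w'-w\|>1.\end{cases}
\]
All calls of Algorithm \ref{alg:est} use fresh randomness.

MLGDA is stated for smoothness constant $\ell=1$, which is arranged by dividing the loss by $\ell$. Its parameters $J,k,\Sigma$ are those of Theorem \ref{thm:oracle} with $\delta=\varrho/Q$.

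\begin{algorithm}[H]
\caption{Multilevel Gradient Descent Ascent (MLGDA)}\label{alg:main}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $w^0=(x^0,y^0)\in\R^n\times\cY$, center $c^0$, horizon $T$, epoch length $Q$, tolerance $\varrho\le1$, stepsizes $\eta_x=1/40$, $\eta_y=1/1280$ and $\eta_c\ge0$.
\FOR{$t=0$ \TO $T-1$}
\STATE \textbf{Track the gradient:} if $Q$ divides $t$, let $g^t$ be the average of $1+\lfloor\Sigma^2/\varrho^2\rfloor$ copies of $G(w^t)$. Otherwise let $g^t-g^{t-1}$ be the average of $1+\lfloor Q\Sigma^2\|w^t-w^{t-1}\|^2/\varrho^2\rfloor$ copies of $G(w^{t-1},w^t)$.
\STATE \textbf{Move the decisions and the center:}
\[
x^{t+1}=x^t-\eta_x\big(g^t_x+2(x^t-c^t)\big),\quad y^{t+1}=\operatorname{proj}_\cY(y^t+\eta_yg_y^t),\quad c^{t+1}=c^t+\eta_c(x^t-c^t).
\]
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each sample costs $\cO(1)$ evaluations of $l$ or $\nabla_wl$ and $\tO(\nu)$ arithmetic operations. All deployments lie within distance $1/4$ of $\R^n\times\cY$. Our assumptions are the following, with $\ell,\sigma,L_0,\Delta\ge1$.

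\begin{ass}\label{ass:gap}
The maximum defining $\Phi$ is attained, and the initial point satisfies
\[
[\Phi(x^0)-\inf\Phi]+[\Phi(x^0)-\cL(w^0)]+\|\nabla_x\cL(w^0)\|^2/\ell\le\Delta.
\]
\end{ass}
\begin{ass}\label{ass:smooth}
The functions $l:\R^\nu\to\R$ and $\cL:\R^p\to\R$ are $\ell$-smooth.
\end{ass}
\begin{ass}\label{ass:noise}
For every $w$ and $z\sim\cD(w)$, each of $\Var(l(w,z))$, $\Var(\nabla_wl(w,z))$ and $\E\|\nabla_zl(w,z)\|^2$ is at most $\sigma^2$.
\end{ass}
\begin{ass}\label{ass:resp}
$\cD(w)$ is the law of $\psi(w,\xi)$, where $\psi(\cdot,\xi)$ is infinitely differentiable. There is $L(\xi)\ge0$ with $\E\exp(L(\xi)^2/L_0^2)\le2$ such that, for all $w$, all unit vectors $u$ and all $i\ge1$,
\[
\Big\|\frac{d^i}{dt^i}\psi(w+tu,\xi)\Big\|\le i!\,L(\xi)\,L_0^{\,i-1}.
\]
\end{ass}

For affine responses, Assumption \ref{ass:resp} only asks that the norm of the random slope be sub-Gaussian. This covers the responses in Examples \ref{ex:1} and \ref{ex:2} with sub-Gaussian coefficients, and the linear model of \cite{gao}. No density is required, and slope and intercept may be dependent. Assumption \ref{ass:noise} differs from the moment conditions of \cite{gao}. It bounds the variance of the loss value and the second moment of $\nabla_zl$, but it allows $\nabla\cL$ to be unbounded.

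For $0<s\le1$, define $\cL_s(w)=\E\,l\big((w,\psi(w,\xi))+s\gamma\big)$, where $\gamma\sim\mathcal N(0,I_\nu)$ is independent of $\xi$. The next lemma shows that $\cL_s$ is analytic at scale $s$, whatever the population is.

\begin{lem}\label{lem:analytic}
Let Assumptions \ref{ass:smooth}--\ref{ass:resp} hold. Then $\cL_s$ is twice continuously differentiable, and the following hold for every $w$ and every unit vector $u$.

{\rm(a)} $\|\nabla\cL_s(w)-\nabla\cL(w)\|\le2L_0\ell\sqrt\nu\,s$ and $\|\nabla\cL(w)-\E_{z\sim\cD(w)}\nabla_wl(w,z)\|\le L_0\sigma$.

{\rm(b)} After an affine function of $t$ is subtracted, $t\mapsto\cL_s(w+tu)$ extends holomorphically to the complex disc $|t|<s/(2L_0)$, with modulus at most $\sigma+2\ell\nu$.
\end{lem}
\begin{proof}See Appendix \ref{app:A}.\end{proof}

\section{Convergence analysis of MLGDA}\label{sec:upper}
Subsection \ref{sub:est} treats the estimators. Subsections \ref{sub:sc} and \ref{sub:c} derive the sample complexities.

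\subsection{Accuracy of the gradient estimators}\label{sub:est}
\begin{thm}\label{thm:oracle}
Let Assumptions \ref{ass:smooth}--\ref{ass:resp} hold and let $0<\delta\le1$. There are $J,k=\cO(\log(\nu/\delta))$ and $\Sigma^2=\cO(\nu^5\log^{10}(\nu/\delta))$, determined by $\nu,\delta,\ell,\sigma,L_0$, such that for all $w,w'$,
\begin{align*}
\|\E G(w)-\nabla\cL(w)\|&\le\delta,&\Var(G(w))&\le\Sigma^2,\\
\|\E G(w,w')-\nabla\cL(w')+\nabla\cL(w)\|&\le\delta,&\Var(G(w,w'))&\le\Sigma^2\|w'-w\|^2 .
\end{align*}
Each estimator uses at most $2(J+2)$ samples.
\end{thm}
\begin{proof}
Choose $J=\lceil\log_2(8L_0\ell\sqrt\nu/\delta)\rceil$. Lemma \ref{lem:analytic}(a) gives $\|\nabla\cL_{s_J}-\nabla\cL\|\le\delta/4$. Put $F_0=\cL_{s_0}$, $F_j=\cL_{s_j}-\cL_{s_{j-1}}$ and $\bar g=\E\nabla_wl(w,\bar z)$. Then
\[
\E[Y_0\mid u,\tau]=F_0(w_0)-\cL(w)-h_0\tau\langle\bar g,u\rangle,\qquad \E[Y_j\mid u,\tau]=F_j(w_j)\quad(j\ge1).
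\]
By Lemma \ref{lem:analytic}(b), each right-hand side is an affine function of $\tau$ plus a function that is holomorphic on $|\tau|<2$ and bounded there by $M_0=2\sigma+4\ell\nu$. By Cauchy's estimates, it differs from its Taylor polynomial of degree $k$ by at most $M_02^{-k}$ on $[-1,1]$. We apply \eqref{eq:kernel} to each level and use $\sum_jF_j=\cL_{s_J}$. With $\beta=(J+1)(k+1)^4M_02^{-k}h_J^{-2}$, this yields
\begin{align*}
\Big|\E\Big[K_1(\tau)\sum_jY_j/h_j\Bigm|u\Big]-\langle\nabla\cL_{s_J}(w)-\bar g,u\rangle\Big|&\le\beta,\\
\Big|\E\Big[K_2(\tau)\sum_jY_j/h_j^2\Bigm|u\Big]-u^\top\nabla^2\cL_{s_J}(w)u\Big|&\le\beta .
\end{align*}
Choose $k=\cO(\log(\nu/\delta))$ such that $p^2\beta\le\delta/4$. We have $\E[puu^\top]=I$, and for every symmetric matrix $S$,
\[
\E\big[(u^\top Su)((p+2)uu^\top-I)\big]=2S/p.
\]
Hence $\|\E G(w)-\nabla\cL_{s_J}(w)\|\le\delta/4$ and $\|\E H(w)-\nabla^2\cL_{s_J}(w)\|\le\delta/4$. So $G(w)$ has bias at most $\delta/2$, which also settles the bias of $G(w,w')$ when $\|w'-w\|>1$. When $\|w'-w\|\le1$, integration over $\vartheta$ shows that $\E G(w,w')$ is within $\delta/4$ of $\nabla\cL_{s_J}(w')-\nabla\cL_{s_J}(w)$. Its bias is then at most $3\delta/4$.

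For the variances, smoothness gives $|\bar l_s(\zeta)-l(\zeta)|\le\ell s^2\|\gamma\|^2/2$. Therefore
\begin{equation}\label{eq:Ymom}
\E[Y_j^2\mid u,\tau]\le C\nu^2h_j^4
\end{equation}
for $j\ge1$. For $j=0$, write
\begin{align*}
Y_0={}&[\bar l_{s_0}(\zeta_0)-l(\zeta_0)]+[l(\zeta_0)-\cL(w_0)]+[\cL(w)-l(w,\bar z)]\\
&+[\cL(w_0)-\cL(w)-\langle\nabla\cL(w),w_0-w\rangle]+\langle\nabla\cL(w)-\nabla_wl(w,\bar z),w_0-w\rangle .
\end{align*}
The first term has second moment $\cO(\nu^2)$. The others have second moment $\cO(1)$, by Assumptions \ref{ass:smooth}--\ref{ass:noise} and Lemma \ref{lem:analytic}(a). Thus \eqref{eq:Ymom} holds for $j=0$ too. Finally, $\E\|((p+2)uu^\top-I)v\|^2=(p+3)\|v\|^2$. Minkowski's inequality and \eqref{eq:kernel} give
\[
\Var(G(w))\le Cp^2\nu^2(J+1)^2(k+1)^8,\qquad \E\|H(w)v\|^2\le Cp^3\nu^2(J+1)^2(k+1)^8\|v\|^2,
\]
and both variance bounds follow.
\end{proof}

Averaging gives a gradient with error $\delta$ from $\tO(\nu^5\delta^{-2})$ samples. This is impossible if the responses merely have Lipschitz derivatives. To see this, take $l=z$ and $z=\pm\delta^2\sin(x/\delta)+\xi$ with $\xi\sim\mathcal N(0,1)$. The gradients at zero are $\pm\delta$, while one sample has Kullback--Leibler divergence at most $2\delta^4$ between the two models.

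Theorem \ref{thm:oracle} controls Step 3 of MLGDA along any trajectory.

\begin{lem}\label{lem:track}
Let Assumptions \ref{ass:smooth}--\ref{ass:resp} hold, and put $e^t=g^t-\nabla\cL(w^t)$. Then $\E\|e^t\|^2\le6\varrho^2$ for all $t<T$. The expected number of estimator calls in MLGDA is at most
\[
T+\frac{\Sigma^2}{\varrho^2}\Big(\frac TQ+1+Q\sum_{t<T}\E\|w^{t+1}-w^t\|^2\Big).
\]
\end{lem}
\begin{proof}See Appendix \ref{app:track}.\end{proof}

\subsection{Nonconvex-strongly concave and nonconvex-P{\L} SMDD}\label{sub:sc}
\begin{ass}\label{ass:sc}
For some $\mu\in(0,\ell]$, one of the following holds.

{\rm(a)} $\cL(x,\cdot)$ is $\mu$-strongly concave on $\cY$ for all $x$.

{\rm(b)} $\cY=\R^m$ and $\|\nabla_y\cL(x,y)\|^2\ge2\mu[\Phi(x)-\cL(x,y)]$ for all $x,y$.
\end{ass}
Put $\kappa=\ell/\mu$ and $r(x,y)=\operatorname{dist}(\nabla_y\cL(x,y),N_\cY(y))$ for $y\in\cY$. In both cases, $\Phi$ is differentiable with $\nabla\Phi(x)=\nabla_x\cL(x,y^\star)$ for every maximizer $y^\star$, and some maximizer satisfies $\mu\|y-y^\star\|\le r(x,y)$. This is standard in case (a); for case (b), see \cite[Lemmas A.2 and A.3]{yang}. Both cases give
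\begin{equation}\label{eq:PL}
\Phi(x)-\cL(x,y)\le\frac{r(x,y)^2}{2\mu},\qquad\|\nabla\Phi(x)-\nabla_x\cL(x,y)\|\le\kappa\,r(x,y).
\end{equation}

\begin{defn}
A random point $\hat x$ is $\epsilon$-stationary if $\E\|\nabla\Phi(\hat x)\|^2\le\epsilon^2$. It is Moreau $\epsilon$-stationary if $\E\|\nabla\Phi_{1/2\ell}(\hat x)\|^2\le\epsilon^2$.
\end{defn}

With $\ell=1$, define
\[
F(w,c)=\cL(w)+\|x-c\|^2,\quad \Psi(y,c)=\min_xF(x,y,c),\quad P=\Phi_{1/2},\quad V=F-2\Psi+2P.
\]
Since $\Psi\le\min\{F,P\}$ for $y\in\cY$, the gap $\Gamma=V-P$ is nonnegative there. The residual of iteration $t$ is
\[
\cR_t=\|\nabla_xF(w^t,c^t)\|^2+\|y^{t+1}-y^t\|^2/\eta_y^2+\|e^t\|^2 .
\]

\begin{lem}\label{lem:step}
Let Assumptions \ref{ass:gap}, \ref{ass:smooth} and \ref{ass:sc} hold with $\ell=1$, and let $0\le\eta_c\le\eta_y/(800\kappa)$. Every iteration of MLGDA satisfies
\begin{align}
&V(w^{t+1},c^{t+1})\le V(w^t,c^t)-\tfrac{\eta_y}4\cR_t-\eta_c\|x^t-c^t\|^2+\|e^t\|^2,\tag{a}\\
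&\|w^{t+1}-w^t\|^2\le\cR_t,\qquad \Gamma(w^{t+1},c^t)\le15\kappa\cR_t,\tag{b}\\
&\|\nabla P(c^t)\|\le2\|x^t-c^t\|+10\sqrt{\kappa\cR_t},\qquad\|\nabla\Phi(x^t)\|\le\|\nabla P(c^t)\|+14\kappa\sqrt{\cR_t}.\tag{c}
\end{align}
\end{lem}
\begin{proof}See Appendix \ref{app:step}.\end{proof}

\begin{thm}\label{thm:sc}
Let Assumptions \ref{ass:gap}--\ref{ass:sc} hold and let $0<\epsilon\le1$. One run of MLGDA finds a Moreau $\epsilon$-stationary point with
\[
\tO\big(\nu^5\kappa^{3/2}\epsilon^{-3}\big)
\]
samples in expectation. If $\epsilon\le\kappa^{-1/2}$, a second run with a fixed center finds an $\epsilon$-stationary point within the same bound.
\end{thm}
\begin{proof}
We may take $\ell=1$. Let $\varrho=c_0\epsilon/\sqrt\kappa$ with a small constant $c_0\le1$. The constants $C$ below do not depend on $c_0$.

\emph{First run.} Use $c^0=x^0$, $T=\lceil\varrho^{-2}\rceil$, $Q=\lceil\varrho^{-1}\rceil$ and $\eta_c=\eta_y/(800\kappa)$. At the initial point, $F=\cL(w^0)$ and $P\le\Phi(x^0)$, and strong convexity gives $F-\Psi\le\|\nabla_x\cL(w^0)\|^2/2$. Hence $V(w^0,c^0)\le\inf\Phi+\Delta$. Also $V\ge P\ge\inf\Phi$. Summing Lemma \ref{lem:step}(a) and using Lemma \ref{lem:track}, we get
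\begin{equation}\label{eq:sum}
\sum_{t<T}\E\big[\cR_t+\|x^t-c^t\|^2/\kappa\big]\le C(1+T\varrho^2)\le C.
\end{equation}
Pick $t$ uniformly from $\{0,\dots,T-1\}$ and put $(\hat w,\hat c)=(w^{t+1},c^t)$. Lemma \ref{lem:step}(b) and (c) give
\begin{equation}\label{eq:first}
\E\|\nabla P(\hat c)\|^2\le C\kappa\varrho^2,\qquad\E\,\Gamma(\hat w,\hat c)\le C\kappa\varrho^2 .
\end{equation}
So $\hat c$ is Moreau $\epsilon$-stationary when $c_0$ is small. By \eqref{eq:sum} and Lemma \ref{lem:step}(b), $\sum_t\E\|w^{t+1}-w^t\|^2\le C$. Lemma \ref{lem:track} and Theorem \ref{thm:oracle} bound the expected number of samples by $\tO(\nu^5\varrho^{-3})$.

\emph{Second run.} Restart from $(\hat w,\hat c)$ with $\eta_c=0$, tolerance $\varrho_2=\varrho/\sqrt\kappa$, the same $Q$, and horizon $2T_2$, where $T_2=\lceil120\kappa\ln(2\kappa)/\eta_y\rceil$. Write $\Gamma_t=\Gamma(w^t,\hat c)$. Lemma \ref{lem:step}(a) and (b) imply
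\[
\Big(1+\frac{\eta_y}{60\kappa}\Big)\E\Gamma_{t+1}\le\E\Gamma_t+6\varrho_2^2 .
\]
With \eqref{eq:first}, this gives $\E\Gamma_{T_2}\le\E\Gamma_0/(2\kappa)+C\kappa\varrho_2^2\le C\kappa\varrho_2^2$. Now sum Lemma \ref{lem:step}(a) over $T_2\le t<2T_2$. Since $T_2\ge\kappa$, a uniformly chosen $t$ in this range has $\E\cR_t\le C\varrho_2^2$. By Lemma \ref{lem:step}(c),
\[
\E\|\nabla\Phi(x^t)\|^2\le C(\kappa\varrho^2+\kappa^2\varrho_2^2)\le Cc_0^2\epsilon^2\le\epsilon^2.
\]
Summing Lemma \ref{lem:step}(a) over the whole second run gives
\[
\sum_t\E\|w^{t+1}-w^t\|^2\le C(\kappa\varrho^2+T_2\varrho_2^2)\le C\kappa\varrho^2.
\]
By Lemma \ref{lem:track}, this run uses $\tO(\nu^5\kappa\varrho^{-2}(1+\kappa\varrho))$ samples in expectation. The condition $\epsilon\le\kappa^{-1/2}$ gives $\kappa\varrho\le1$, so the cost is again $\tO(\nu^5\varrho^{-3})$.
\end{proof}

\subsection{Nonconvex-concave SMDD}\label{sub:c}
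\begin{ass}\label{ass:c}
$\cL(x,\cdot)$ is concave on $\cY$ for all $x$, and $\cY$ has diameter at most $D$, where $D\ge1$.
\end{ass}

\begin{thm}\label{thm:c}
Let Assumptions \ref{ass:gap}--\ref{ass:resp} and \ref{ass:c} hold and let $0<\epsilon\le1$. Applied to the loss $l-\frac\mu2\|y-y^0\|^2$ with $\mu=\epsilon^2/(144\ell D^2)$, MLGDA finds a Moreau $\epsilon$-stationary point of the original problem with $\tO(\nu^5D^3\epsilon^{-6})$ samples in expectation.
\end{thm}
\begin{proof}
The regularized problem satisfies Assumptions \ref{ass:gap}--\ref{ass:sc} with $2\ell$ and $\Delta+1$ in place of $\ell$ and $\Delta$. Its condition number is $\cO(D^2/\epsilon^2)$. Let $\Phi^\mu$ be its primal function. Within the stated budget, the first part of Theorem \ref{thm:sc} gives $\hat c$ with $\E\|\nabla\Phi^\mu_{1/4\ell}(\hat c)\|^2\le\epsilon^2/9$.

Let $x^\mu$, $x_4$ and $x_2$ be the minimizers that define $\Phi^\mu_{1/4\ell}(\hat c)$, $\Phi_{1/4\ell}(\hat c)$ and $\Phi_{1/2\ell}(\hat c)$. Since $0\le\Phi-\Phi^\mu\le\mu D^2/2$, strong convexity gives $\|x^\mu-x_4\|\le D\sqrt{\mu/\ell}$. The $\ell$-strongly convex function $\Phi+\ell\|\cdot-\hat c\|^2$ has the subgradient $2\ell(\hat c-x_4)$ at $x_4$. Hence $\|x_4-x_2\|\le2\|\hat c-x_4\|$, and
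\[
\|\nabla\Phi_{1/2\ell}(\hat c)\|=2\ell\|\hat c-x_2\|\le6\ell\|\hat c-x_4\|\le\tfrac32\|\nabla\Phi^\mu_{1/4\ell}(\hat c)\|+6D\sqrt{\mu\ell}.
\]
Each of the last two terms has root mean square at most $\epsilon/2$.
\end{proof}

\section{Lower complexity bound for affine responses}\label{sec:lower}
In this section an algorithm is any measurable randomized rule that chooses deployments in $\R^p$, a stopping time and an output from its past samples. It knows the loss and the family of instances.

\begin{thm}\label{thm:lower}
There is an absolute constant $\epsilon_0>0$ with the following property. For all $0<\epsilon\le\epsilon_0$ and $\mu\in[0,1]$, there are $n=m=\cO(\log^2(1/\epsilon))$, a cube $\cY_0$ of diameter $\cO(\log^2(1/\epsilon))$, a loss $l$, and a finite family of distribution maps
\[
z=z_0+B^\top y\in\R,\qquad (z_0,B)\text{ random},\quad\|B\|\le1,
\]
such that the following hold both for $\cY=\cY_0$ and for $\cY=\R^m$.

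{\rm(a)} Every instance satisfies Assumptions \ref{ass:gap}--\ref{ass:resp} with $w^0=0$, $\ell=8$, $L_0=2$ and $\sigma=\Delta=1$. Moreover, $\cL(x,\cdot)$ is $\mu$-strongly concave and $\Phi$ is differentiable.

{\rm(b)} Suppose that an algorithm achieves $\E\min\{\|\nabla\Phi(\hat x)\|,\|\nabla\Phi_{1/2\ell}(\hat x)\|\}\le\epsilon$ on every instance. Then on some instance its expected number of samples is
\[
\tilde\Omega\big(\min\{\mu^{-3/2}\epsilon^{-3},\ \epsilon^{-6}\}\big),
\]
where the tilde hides a fixed power of $\log(1/\epsilon)$.
\end{thm}

The choice $\mu=0$ gives the concave bound. Strong concavity on $\R^m$ implies the P{\L} inequality, so all three classes are covered.

With affine responses, the expectation of $\cos z$ is an average of plane waves. We must therefore encode a long search by a function with small total Fourier mass, and do so in low dimension. We use a binary tree whose nodes share a few registers. The symbols introduced below are local to this section and Appendix \ref{app:C}.

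\subsection{A polynomial with hidden keys}
Fix an integer $\Lambda\ge7$, and put $k=10\Lambda$ and $\theta=1/(200\Lambda^2k^2)$. Take the complete binary tree with leaves at height $0$ and root at height $\Lambda-1$. Node $i$ has height $h(i)$, children $i0$ and $i1$, and a hidden key $c_i\in\{0,1\}^k$.

All left children of a given height share one \emph{register} $(t,v)\in[0,1]\times[0,1]^k$. The right children of that height share another, and the root has its own. Together the registers form a point $q\in[0,1]^m$, where $m=(2\Lambda-1)(k+1)$. Let $h(a)$ be the height of the register that contains coordinate $a$.

For a node $i$ with register $(t,v)$, put $t_i=t$. Put $v_{ir}=v_r$ if $c_{ir}=1$, and $v_{ir}=1-v_r$ otherwise. Define
\[
\beta_i=\prod_{r=1}^kv_{ir},\qquad g_i=\frac1k\sum_{r=1}^kv_{ir},\qquad b_i=t_i\beta_i .
\]
Thus $\beta_i$ tests the key, $g_i$ is a hint towards it, and $b_i=1$ means that node $i$ is finished. With $h=h(i)$ and $W_h=4(h+1)2^h$, set
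\begin{equation}\label{eq:f}
f_i=W_hb_i+(1-t_i)\big[2^h(1+\beta_i+b_{i0}b_{i1}g_i)+f_{i0}+b_{i0}f_{i1}\big],\qquad f=f_{\rm root}.
\end{equation}
At a leaf we read $b_{i0}=b_{i1}=1$ and $f_{i0}=f_{i1}=0$. The hint for a key appears once both children are finished. Finishing a node switches off its subtree, which frees the lower registers.

We call $q$ \emph{stable} if every coordinate $a$ satisfies
\[
q_a<1-\theta\ \Rightarrow\ \partial_af(q)\le\theta2^{h(a)},\qquad q_a>\theta\ \Rightarrow\ \partial_af(q)\ge-\theta2^{h(a)}.
\]

\begin{lem}\label{lem:tree}
Let $M=2^{\Lambda-1}\Lambda(2\Lambda+5)$.

{\rm(a)} The function $f/M$ is a convex combination of products of factors $q_a$ or $1-q_a$ over distinct coordinates. The weights and the coordinate sets do not depend on the keys.

{\rm(b)} On $[0,1]^m$, we have $|\partial_af|\le10\Lambda2^{h(a)}$ and $|\partial_a\partial_{a'}f|\le20\Lambda2^{\min\{h(a),h(a')\}}$.

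{\rm(c)} At every stable point, $v_{{\rm root},r}\ge1-\theta$ for all $r$.
\end{lem}
\begin{proof}See Appendix \ref{app:tree}.\end{proof}

The \emph{sign oracle} takes a vertex $q\in\{0,1\}^m$ and returns an independent sign $S\in\{-1,1\}$ with mean $f(q)/(2M)$.

\begin{lem}\label{lem:query}
Let the keys be independent and uniform. An algorithm that makes fewer than $8^\Lambda/16$ queries to the sign oracle outputs the root key with probability at most $1/100$.
\end{lem}
\begin{proof}See Appendix \ref{app:query}.\end{proof}

\subsection{The hard instances of SMDD}
Put $\lambda=1/(2\sqrt m)$ and $q(y)_a=(1+\sin\lambda y_a)/2$. For $0<\varepsilon\le\lambda$, let $\chi(y)=\E\cos(\varepsilon\,\omega^\top y)$, where $\omega$ is uniform on $[-1,1]^m$. The next lemma builds a population that realizes $f$ and reveals essentially no more than the sign oracle.

\begin{lem}\label{lem:pop}
Let $0<\varepsilon\le\lambda$ and $\delta>0$. For each choice of keys there is a random pair $(z_0,B)$ with $\|B\|\le1$ such that
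\[
\E\cos(z_0+B^\top y)=\frac{\chi(y)f(q(y))}{4M}\qquad\text{for all }y\in\R^m.
\]
Moreover, there is a procedure that does not know the keys and, given any $y\in\R^m$, uses at most one sign query to sample $z_0+B^\top y$ up to total variation distance $\delta$.
\end{lem}
\begin{proof}See Appendix \ref{app:pop}.\end{proof}

Let $n=m$, $\cY_0=[-\frac\pi{2\lambda},\frac\pi{2\lambda}]^m$, and
\[
\alpha=\frac{\theta2^{-\Lambda}}{6\Lambda},\qquad \mu_a=2\mu+2^{h(a)-\Lambda},\qquad \bar y=\frac{\pi/2-2\theta}{\lambda}.
\]
The loss does not depend on the keys. It is
\begin{equation}\label{eq:loss}
l(x,y,z)=-4M\alpha\cos z-\frac12\sum_a\big(x_a-\sqrt{\mu_a}\,y_a\big)^2+\sum_a\big(|x_a|-\sqrt{\mu_a}\,\bar y\big)_+^2 .
\end{equation}

\begin{lem}\label{lem:lift}
Let $\varepsilon$ be sufficiently small, depending only on $\Lambda$. Then the loss \eqref{eq:loss} and the populations of Lemma \ref{lem:pop} satisfy Theorem \ref{thm:lower}(a). Suppose also that
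\begin{equation}\label{eq:cond}
2\epsilon\sqrt{2\mu+2^{-\Lambda}}\le\alpha\theta^3 .
\end{equation}
If $\|\nabla\Phi(x)\|\le2\epsilon$, then each key coordinate $a$ of the root register has $x_a\ge1$ when the corresponding bit of the root key is $1$, and $x_a\le-1$ when it is $0$.
\end{lem}
\begin{proof}See Appendix \ref{app:lift}.\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Put $\varrho=\max\{\epsilon\sqrt\mu,\epsilon^2\}\in[\epsilon^2,\epsilon]$. The quantity $\alpha\theta^3$ is an absolute constant times $\Lambda^{-17}2^{-\Lambda}$. Hence \eqref{eq:cond} holds whenever $2^{-\Lambda}\ge C_1\Lambda^{34}\varrho$, for a suitable absolute constant $C_1$. Take the largest such $\Lambda$. For small $\epsilon_0$, we have $7\le\Lambda=\cO(\log(1/\epsilon))$ and $2^\Lambda=\tilde\Omega(1/\varrho)$. The dimension $m$ and the diameter $2\pi m$ of $\cY_0$ are $\cO(\Lambda^2)$. Apply Lemma \ref{lem:pop} with $\delta=8^{-\Lambda}$ and with $\varepsilon$ as in Lemma \ref{lem:lift}. This proves (a).

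If $\|\nabla\Phi(\hat x)\|\le2\epsilon$, the signs of $\hat x$ reveal the root key by Lemma \ref{lem:lift}. The same is true if $\|\nabla\Phi_{1/2\ell}(\hat x)\|\le2\epsilon$. Indeed, the proximal point of $\hat x$ then has gradient norm at most $2\epsilon$ and lies within distance $\epsilon/\ell<1$ of $\hat x$.

Suppose that an algorithm as in (b) uses at most $N<8^\Lambda/64$ samples in expectation on every instance. Draw the keys uniformly. By Markov's inequality, applied to the stationarity measure and to the sample count, the algorithm reveals the root key within $4N$ samples with probability at least $1/2$. Stop it after $4N$ samples and replace them by the simulated ones of Lemma \ref{lem:pop}. This changes the probability by at most $4N\delta<1/16$, which contradicts Lemma \ref{lem:query}. Hence $N\ge8^\Lambda/64=\tilde\Omega(\varrho^{-3})$.
\end{proof}

The hard populations have widely spread intercepts $z_0$. This is allowed because Assumption \ref{ass:noise} concerns the noise in the loss. We do not claim that the factor $\nu^5$ or the logarithmic factors are sharp. Theorem \ref{thm:lower} also leaves open whether smaller exponents are possible in a fixed dimension.

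\appendix
\bigskip
\noindent{\Large\bf Appendix}

\section{Proof of the lemma in Section \ref{sec:prelim}}\label{app:A}
\begin{proof}[Proof of Lemma \ref{lem:analytic}]
Put $\zeta(w)=(w,\psi(w,\xi))$, $L=L(\xi)$ and $l_s(\zeta)=\E_\gamma l(\zeta+s\gamma)$. The function $l_s$ is infinitely differentiable and $\ell$-smooth, and $\|\nabla l_s-\nabla l\|\le\ell s\sqrt\nu$. The Jacobian of $\zeta$ has norm at most $1+L$, its second derivatives are $\cO(L)$, and $\E L^2\le L_0^2$. Together with Assumption \ref{ass:noise}, these facts give locally uniform integrable bounds on the derivatives. We may therefore differentiate $\cL_s=\E\,l_s(\zeta(w))$ twice and $\cL=\E\,l(\zeta(w))$ once under the expectation, and the derivatives are continuous. The chain rule and the Cauchy--Schwarz inequality give (a).

For (b), fix $w$ and $u$, and write $\zeta=\zeta(w)$. By Assumption \ref{ass:resp}, the function $\phi(t)=\psi(w+tu,\xi)-\psi(w,\xi)$ equals its Taylor series for $|t|<1/(2L_0)$. The series extends it to the complex disc of this radius, with $\|\phi(t)\|\le2L|t|$. Put $v(t)=(tu,\phi(t))$. For $|t|<s/(2L_0)$,
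\begin{equation}\label{eq:vbound}
\frac{\|v(t)\|^2}{2s^2}\le\frac18+\frac{L^2}{2L_0^2}.
\end{equation}
Let $\rho(v)=l(\zeta+v)-l(\zeta)-\nabla l(\zeta)^\top v$, so that $|\rho(v)|\le\ell\|v\|^2/2$. For real $v$, shifting the Gaussian density gives
\[
l_s(\zeta+v)=l(\zeta)+\nabla l(\zeta)^\top v+R(v),\qquad R(v)=\E_\gamma\Big[\rho(s\gamma)\exp\Big(\frac{\gamma^\top v}s-\frac{v^\top v}{2s^2}\Big)\Big].
\]
The function $R$ is entire on $\mathbb C^\nu$. The squared modulus of the exponential has mean $\exp(\|v\|^2/s^2)$, and $\E\|\gamma\|^4\le4\nu^2$. By Cauchy--Schwarz, $|R(v)|\le\ell\nu s^2\exp(\|v\|^2/(2s^2))$. Now
\[
\cL_s(w+tu)=\cL(w)+t\,\E[\nabla_wl(\zeta)]^\top u+\E[\nabla_zl(\zeta)^\top\phi(t)]+\E R(v(t)).
\]
On $|t|<s/(2L_0)$, the third term has modulus at most $2|t|\sigma L_0\le\sigma$. By \eqref{eq:vbound}, the fourth has modulus at most $\ell\nu s^2e^{1/8}\sqrt2\le2\ell\nu$. Both integrands are holomorphic and have integrable bounds that are uniform in $t$. Their expectations are holomorphic by the theorems of Fubini and Morera.
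\end{proof}

\section{Proofs of the lemmas in Section \ref{sec:upper}}
\subsection{Proof of Lemma \ref{lem:track}}\label{app:track}
\begin{proof}
The error $e^t$ is the sum of the errors of the batches since the last multiple of $Q$, and there are at most $Q$ of them. Split each batch error into its conditional mean given the past and a martingale difference. By Theorem \ref{thm:oracle}, the conditional means add up to a vector of norm at most $Q\delta=\varrho$. The first batch has conditional variance at most $\varrho^2$, and each later batch at most $\varrho^2/Q$. Hence $\E\|e^t\|^2\le(1+\sqrt2)^2\varrho^2\le6\varrho^2$. Adding the batch sizes gives the bound on the number of calls.
\end{proof}

\subsection{Proof of Lemma \ref{lem:step}}\label{app:step}
\begin{proof}
Drop the index $t$ and mark the next iterate by $+$. Put $a=\nabla_xF(w,c)$, $b=(y^+-y)/\eta_y$ and $v=x-c$. Then $\cR=\|a\|^2+\|b\|^2+\|e\|^2$ and $x^+-x=-\eta_x(a+e_x)$, which gives $\|w^+-w\|^2\le\cR$.

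Let $\bar x$, $x'$ and $x^\star$ minimize $F(\cdot,y,c)$, $F(\cdot,y^+,c)$ and $\Phi+\|\cdot-c\|^2$, respectively. These functions are $1$-strongly convex. Hence $\|x-\bar x\|\le\|a\|$ and $\|\bar x-x'\|\le\|y^+-y\|\le\|b\|$.

\emph{Error bounds.} The projection step gives $g_y-b\in N_\cY(y^+)$ and $\langle g_y,b\rangle\ge\|b\|^2$. For every $\tilde x$, it follows that
\begin{equation}\label{eq:res}
r(\tilde x,y^+)\le\|\nabla_y\cL(\tilde x,y^+)-g_y+b\|\le\|\tilde x-x\|+2\|b\|+\|e\| .
\end{equation}
In particular, $r(x',y^+)^2\le11\cR$. Strong convexity and \eqref{eq:PL} give
\begin{equation}\label{eq:eb}
\tfrac12\|x'-x^\star\|^2+[P(c)-\Psi(y^+,c)]\le\Phi(x')-\cL(x',y^+)\le\tfrac{11}2\kappa\cR .
\end{equation}
The bracket is nonnegative, so
\begin{equation}\label{eq:dist}
\max\{\|\bar x-x^\star\|,\|x-x^\star\|\}\le\sqrt{11\kappa\cR}+\sqrt{2\cR}\le5\sqrt{\kappa\cR}.
\end{equation}
Since $F$ is $3$-smooth in $x$, we have $F(w^+,c)-\Psi(y^+,c)\le\frac32\|x^+-x'\|^2\le9\cR$. Adding the bound on the bracket in \eqref{eq:eb} completes (b).

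The first part of (c) follows from $\nabla P(c)=2(c-x^\star)$ and \eqref{eq:dist}. The same two facts give $2\|v\|\le\|\nabla P(c)\|+10\sqrt{\kappa\cR}$. By \eqref{eq:PL} and \eqref{eq:res},
\[
\|\nabla\Phi(x)\|\le\|\nabla_x\cL(x,y^+)\|+\kappa\,r(x,y^+)\le\|a\|+2\|v\|+\|b\|+\kappa\sqrt{5\cR},
\]
and the second part of (c) follows.

\emph{Descent.} The minimizer $\bar x$ is $1$-Lipschitz in $y$ and $2$-Lipschitz in $c$, and $x^\star$ is $2$-Lipschitz in $c$. Also $\nabla\Psi=(\nabla_y\cL(\bar x,y),\,2(c-\bar x))$. Thus $F$, $\Psi$ and $P$ are smooth with constants $5$, $9$ and $6$, and $V$ is $40$-smooth. Its partial gradients are
\[
\nabla_xV=a,\qquad\nabla_yV=-g_y+e_y+2[\nabla_y\cL(x,y)-\nabla_y\cL(\bar x,y)],\qquad\nabla_cV=-2v+4(\bar x-x^\star).
\]
By the descent lemma, $V^+-V$ is at most the sum of the left-hand sides of
\begin{align*}
-\eta_x\langle a,a+e_x\rangle+20\eta_x^2\|a+e_x\|^2&\le\tfrac{\eta_x}2\big(-\|a\|^2+\|e\|^2\big),\\
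\eta_y\langle\nabla_yV,b\rangle+20\eta_y^2\|b\|^2&\le\eta_y\big(-\tfrac12\|b\|^2+8\|a\|^2+2\|e\|^2\big),\\
\eta_c\langle\nabla_cV,v\rangle+20\eta_c^2\|v\|^2&\le\eta_c\big(-\|v\|^2+8\|\bar x-x^\star\|^2\big).
\end{align*}
The second line uses $\langle\nabla_yV,b\rangle\le-\|b\|^2+(\|e\|+2\|a\|)\|b\|$, and the last two use Young's inequality. Now $8\eta_y=\eta_x/4$, and \eqref{eq:dist} gives $8\eta_c\|\bar x-x^\star\|^2\le\eta_y\cR/4$. Adding the three lines proves (a).
\end{proof}

\section{Proofs of the lemmas in Section \ref{sec:lower}}\label{app:C}
\subsection{Proof of Lemma \ref{lem:tree}}\label{app:tree}
\begin{proof}
Define weights by $\Pi_{\rm root}=1$, $\Pi_{i0}=\Pi_i(1-t_i)$ and $\Pi_{i1}=\Pi_{i0}b_{i0}$. Unrolling \eqref{eq:f} gives
\begin{equation}\label{eq:expand}
f=\sum_i\Pi_i\Big[W_{h(i)}b_i+2^{h(i)}(1-t_i)(1+\beta_i+b_{i0}b_{i1}g_i)\Big].
\end{equation}
No coordinate occurs twice in one product. The coefficients add up to $\sum_h2^{\Lambda-1-h}(W_h+3\cdot2^h)=M$. The keys only decide whether a factor is $q_a$ or $1-q_a$. This proves (a), and shows that $f$ is multilinear.

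For (b), note that $W_h=2W_{h-1}+4\cdot2^h$, with $W_{-1}=0$. By induction, the bracket in \eqref{eq:f} lies in $[2^h,W_h-2^h]$, and $0\le f_i\le W_h$. The numbers $A_i=\Pi_i(1-t_i)$ satisfy $A_{i0}+A_{i1}\le A_i$, so they sum to at most $1$ at each height. Each $\Pi_j$ is at most the $A$-value of its parent. Hence $\sum_j\Pi_j\le1$ over the nodes $j$ of one register.

Fix a register of height $h$. By \eqref{eq:f}, up to terms that do not involve this register,
\[
f=\sum_j\Pi_j\hat f_j,\qquad\hat f_j=f_j+R_jb_j,
\]
where $j$ runs over its nodes. Here $R_{i0}=2^{h+1}b_{i1}g_i+f_{i1}$, $R_{i1}=2^{h+1}g_i$ and $R_{\rm root}=0$. Neither $\Pi_j$ nor $R_j$ involves the register, and $0\le\hat f_j\le W_h+R_j\le10\Lambda2^h$. A partial derivative of a multilinear function is a difference of two of its values. Hence $|\partial_a\hat f_j|\le10\Lambda2^h$ and $|\partial_af|\le10\Lambda2^h$ for every coordinate $a$ of the register. Applying the same observation to $\partial_af$ completes (b). For every node $i$ of the register, we also obtain
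\begin{equation}\label{eq:leak}
|\partial_af-\partial_a\hat f_i|\le20\Lambda2^h(1-\Pi_i).
\end{equation}

For (c), fix a stable point. We prove the following claim by induction on $h=h(i)$:
\begin{center}
if $1-\Pi_i\le(\Lambda-1-h)(k+2)\theta$, then $t_i\ge1-\theta$ and $v_{ir}\ge1-\theta$ for all $r$.
\end{center}
Part (c) is the claim at the root. Put $\iota=1/(4k)$, so that $\theta+20\Lambda^2(k+2)\theta\le\iota$. By \eqref{eq:leak}, the stability inequalities in the register of $i$ hold for $\hat f_i$, with $\iota2^h$ in place of $\theta2^h$.

Suppose that $v_{ir}<1-\theta$ for some $r$. Since $\partial\beta_i/\partial v_{ir}\ge\beta_i$,
\begin{equation}\label{eq:unmatched}
\beta_i+\frac{(1-t_i)b_{i0}b_{i1}}k\le2^{-h}\frac{\partial\hat f_i}{\partial v_{ir}}\le\iota .
\end{equation}
Consequently $\partial\hat f_i/\partial t_i\le(10\Lambda\iota-1)2^h<-\iota2^h$, and stability forces $t_i\le\theta$. If $i$ is a leaf, this already contradicts \eqref{eq:unmatched}. Otherwise $\Pi_{i0}\ge\Pi_i-\theta$, and induction gives $b_{i0}\ge1-(k+1)\theta$. Then $\Pi_{i1}\ge\Pi_i-(k+2)\theta$, and induction gives $b_{i1}\ge1-(k+1)\theta$. Thus $(1-t_i)b_{i0}b_{i1}>1/2$, which again contradicts \eqref{eq:unmatched}.

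Hence $v_{ir}\ge1-\theta$ for all $r$. It follows that
\[
\partial\hat f_i/\partial t_i\ge W_h(1-k\theta)-(W_h-2^h)\ge(1-4\Lambda k\theta)2^h>\iota2^h .
\]
Stability now gives $t_i\ge1-\theta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:query}}\label{app:query}
\begin{proof}
Number the nodes $1,\dots,T$ in post-order, so that the root is $T=2^\Lambda-1$. For $j>1$, the coefficient $\Pi_jb_{j0}b_{j1}$ of $g_j$ in \eqref{eq:expand} contains the factor $\beta_{j-1}$. Indeed, if $j$ is internal, then $j-1$ is its right child. If $j$ is a leaf, then $j-1$ is the left sibling of the lowest right child among $j$ and its ancestors, and $b_{j-1}$ is a factor of $\Pi_j$.

Let $f^{(i)}$ be obtained from \eqref{eq:expand} by setting $\beta_j=0$ for all $j\ge i$. It depends only on $c_1,\dots,c_i$, and on $c_i$ only through the term with $g_i$. Let $f_0^{(i)}$ be $f^{(i)}$ without this term. Both functions take values in $[0,M]$. If $i$ is a leaf, they differ by at most $1$.

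Say that a vertex \emph{hits} $j$ if $\beta_j=1$ there. Let the algorithm make $N<8^\Lambda/16$ queries. After that, let it repeat forever a query that holds its guess in the root register. We run it against an auxiliary oracle with stages $1,\dots,T$ and quota $N_0=4^{\Lambda-1}$. In stage $i$, the oracle examines the current query. If the query hits $i$, or if $N_0$ queries have been answered in this stage, it passes the query on to stage $i+1$. Otherwise it returns a sign with mean $f^{(i)}/(2M)$. The process ends after stage $T$. Everything that happens before stage $j$, including the pending query, is independent of $c_j,\dots,c_T$.

Call it a \emph{jump} if one of the first $N+1$ queries is examined in some stage $i$ and hits a node $j>i$. By the independence just noted, a jump has probability at most $(N+1)T2^{-k}\le2^{-6\Lambda}$. Without a jump, $f^{(i)}=f$ at each of these queries that is answered in stage $i$. We may thus couple the true and auxiliary oracles so that their answers to them agree. If, in addition, more than $N$ queries are answered before stage $T$, then query $N+1$ misses the root, and the guess is wrong.

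It remains to bound the length of the stages. Let $i$ be a leaf, and condition on $c_1,\dots,c_{i-1}$ and the history before stage $i$. If the answers came from $f_0^{(i)}$, they would be independent of $c_i$. The next $N_0$ queries would then hit $i$ with probability at most $N_02^{-k}<0.01$. The two sign means lie in $[0,1/2]$ and differ by at most $1/(2M)$. Each answer therefore contributes at most $1/(3M^2)$ to the Kullback--Leibler divergence between the two versions of the stage. Since $N_0\le M^2/4$, the chain rule and Pinsker's inequality bound their total variation distance by $\sqrt{1/24}<0.21$. So stage $i$ uses its full quota with conditional probability at least $3/4$.

There are $2^{\Lambda-1}$ leaves. By stochastic domination and Hoeffding's inequality, at least half of their stages use the full quota, except with probability $\exp(-2^{\Lambda-4})$. These stages answer at least $2^{\Lambda-2}N_0=8^\Lambda/16>N$ queries. The guess is thus correct with probability at most $2^{-6\Lambda}+\exp(-2^{\Lambda-4})<1/100$.
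\end{proof}

\subsection{Proof of Lemma \ref{lem:pop}}\label{app:pop}
\begin{proof}
Draw a product from the convex combination in Lemma \ref{lem:tree}(a). For each coordinate $a$ in it, put $\varsigma_a=1$ if the factor is $q_a$, and $\varsigma_a=-1$ otherwise. For these coordinates, draw independent $X_a\in\{-1,0,1\}$ with probabilities $\frac14,\frac12,\frac14$. Put $X_a=0$ for all other coordinates, and let $\varphi=-\frac\pi2\sum_a\varsigma_aX_a$. For a coordinate in the product,
\[
\E\exp\big(\mathrm iX_a(\lambda y_a-\varsigma_a\pi/2)\big)=\frac{1+\varsigma_a\sin\lambda y_a}2.
\]
Set $B=\lambda X+\varepsilon\omega$, with $\omega$ independent and uniform on $[-1,1]^m$. Then $\|B\|\le1$, the law of $B$ does not depend on the keys, and
\begin{equation}\label{eq:char}
\E\exp\big(\mathrm i(B^\top y+\varphi)\big)=\chi(y)f(q(y))/M .
\end{equation}
Let $\rho$ be the uniform density on $[0,2\pi K]$, where the integer $K$ is chosen below. Given $(B,\varphi)$, draw $z_0$ from the density $\rho(z_0)[1+\frac12\cos(z_0-\varphi)]$. Then $\E[e^{\mathrm iz_0}\mid B,\varphi]=e^{\mathrm i\varphi}/4$, and \eqref{eq:char} gives the stated expectation. The observation $z=z_0+B^\top y$ has density
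\begin{equation}\label{eq:dens}
\E\Big[\rho(z-B^\top y)\Big(1+\tfrac12\cos(z-B^\top y-\varphi)\Big)\Big].
\end{equation}
Put $Y=1/(\varepsilon\delta)$. The sampling procedure has two cases.

If $\|y\|_\infty\le Y$, draw a vertex with independent coordinates of means $q(y)_a$, and query the sign oracle there. By multilinearity, the answer $S$ has mean $f(q(y))/(2M)$. Output a draw from the density $\rho(z)[1+S\chi(y)\cos z]$. By \eqref{eq:char}, the output has the density \eqref{eq:dens} with $\rho(z)$ in place of $\rho(z-B^\top y)$. The $L^1$ error is at most $\frac32\sqrt mY/(\pi K)$, which is below $\delta$ for large $K$.

If $\|y\|_\infty>Y$, output $z'+B^\top y$, where $z'\sim\rho$ is independent of $B$. This needs no knowledge of the keys. The omitted part of \eqref{eq:dens} is $\frac12\E\,\Theta'(z-B^\top y)$, where
\[
\Theta(t)=\rho(t)[\sin(t-\varphi)+\sin\varphi].
\]
The function $\Theta$ vanishes at $0$ and $2\pi K$, so it is absolutely continuous, and $\|\Theta\|_{L^1}\le2$. Choose $a$ with $|y_a|>Y$ and put $R=\varepsilon|y_a|$. Averaging over $\omega_a$ turns $\Theta'$ into a translate of $[\Theta(\cdot+R)-\Theta(\cdot-R)]/(2R)$. The $L^1$ error is therefore at most $1/R<\delta$.
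\end{proof}

\subsection{Proof of Lemma \ref{lem:lift}}\label{app:lift}
\begin{proof}
Let $U(y)=4M\alpha\,\E\cos(z_0+B^\top y)=\alpha\chi(y)f(q(y))$. We have $|\chi|\le1$. As $\varepsilon\to0$, the first two derivatives of $\chi$ tend to zero uniformly on $\R^m$, and $\chi\to1$ uniformly on $\cY_0$. By Lemma \ref{lem:tree}(b), a sufficiently small $\varepsilon$ therefore ensures
\begin{gather}
|\partial_aU|\le3\Lambda\alpha2^{h(a)}\le\frac{\theta\mu_a}2,\qquad|\partial_a\partial_{a'}U|\le\frac{2\Lambda\alpha}m\,2^{\min\{h(a),h(a')\}}\qquad\text{on }\R^m,\label{eq:U1}\\
\Big|\partial_aU(y)-\frac{\alpha\lambda}2\cos(\lambda y_a)\,\partial_af(q(y))\Big|\le\alpha\theta^3\qquad\text{on }\cY_0.\label{eq:U2}
\end{gather}
By Cauchy--Schwarz, $|v^\top\nabla^2Uv|\le2\Lambda\alpha\sum_a2^{h(a)}v_a^2\le\frac12\sum_a\mu_av_a^2$. Hence $\nabla^2_{yy}\cL\preceq-\frac12\operatorname{diag}(\mu_a)$. This gives $\mu$-strong concavity and a unique maximizer, so $\Phi$ is differentiable.

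We have $4M\alpha\le1/4$, $\mu_a\le5/2$ and $\|B\|\le1$. Assumptions \ref{ass:smooth}--\ref{ass:resp} follow with the stated constants. Choosing $y_a$ as the projection of $x_a/\sqrt{\mu_a}$ onto $[-\bar y,\bar y]$ shows that $\Phi\ge-1/4$. Also $\Phi(0)\le1/4$, $\cL(0)\ge-1/4$ and $\nabla_x\cL(0)=0$. Thus Assumption \ref{ass:gap} holds with $\Delta=1$.

Now assume \eqref{eq:cond} and $\|\nabla\Phi(x)\|\le2\epsilon$. Condition \eqref{eq:cond} implies, for every $a$,
\[
2\epsilon\sqrt{\mu_a}\le\alpha\theta^32^{h(a)},\qquad 2\epsilon/\sqrt{\mu_a}\le\theta/2 .
\]
Let $y$ maximize $\cL(x,\cdot)$. Put $u_a=x_a/\sqrt{\mu_a}$ and $\phi_a=\operatorname{sgn}(u_a)(|u_a|-\bar y)_+$. By Danskin's theorem and direct differentiation,
\begin{equation}\label{eq:danskin}
\partial_a\Phi(x)/\sqrt{\mu_a}=y_a-u_a+2\phi_a,\qquad\partial_{y_a}\cL=\mu_a(u_a-y_a)-\partial_aU .
\end{equation}
Suppose that $y_a>\bar y$. Optimality gives $\partial_{y_a}\cL\ge0$, so $u_a\ge y_a-\theta/2>0$ by \eqref{eq:U1}. Then $2\phi_a-u_a\ge-\bar y$, and the first identity in \eqref{eq:danskin} gives $y_a\le\bar y+\theta/2$. By symmetry, $|\lambda y_a|\le\pi/2-\theta$ for every $a$. So $y$ is interior to $\cY_0$ for either choice of $\cY$, and $\partial_{y_a}\cL=0$. Consequently,
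\[
|u_a-y_a|\le\theta/2,\qquad\cos(\lambda y_a)\ge\theta/2,\qquad\partial_aU=2\mu_a\phi_a-\sqrt{\mu_a}\,\partial_a\Phi(x).
\]

We check that $q(y)$ is stable. If $\phi_a>0$, then $\lambda y_a\ge\pi/2-3\theta$, and so $q(y)_a\ge1-\theta$. Thus $q(y)_a<1-\theta$ implies $\phi_a\le0$ and $\partial_aU\le\alpha\theta^32^{h(a)}$. By \eqref{eq:U2} and $\lambda\ge8\theta$,
\[
\partial_af(q(y))\le\frac{8\theta^2}\lambda\,2^{h(a)}\le\theta2^{h(a)}.
\]
The other stability condition is symmetric.

By Lemma \ref{lem:tree}(c), a root key bit equal to $1$ has $\sin(\lambda y_a)\ge1-2\theta$ in its coordinate $a$. Since $\lambda\le1/4$, this gives $y_a\ge2$ and $u_a\ge3/2$. In the root register $\mu_a\ge1/2$, so $x_a\ge1$. A bit equal to $0$ gives $x_a\le-1$ in the same way.
\end{proof}

\end{document}
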